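# A quadratic worst-case gap between simultaneous and independent training of the symmetric information bottleneck

Claude

*Autonomous unpublished manuscript*

**Keywords:** Symmetric Information Bottleneck, Data Efficiency, Sample Complexity, Communication, Replicability

## Abstract

Martini and Nemenman proposed that compressing two variables simultaneously takes less data than compressing them independently. We prove a form of this principle that covers all learning algorithms, and we determine the size of the gap. Two learners train the two encoders of the Generalized Symmetric Information Bottleneck. Their datasets differ in a random fraction $\eta$ of the samples, they share a random seed, and they may exchange $b$ bits. For fixed code sizes, a fixed trade-off $\beta>2$, and a sufficiently small fixed tolerance on the loss, the worst-case number of samples needed is

$$\Theta\Big(|X|+|Y|+\frac{\eta\,\min(|X|,|Y|)^2}{1+b}\Big).$$

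For equal alphabets, simultaneous training thus needs linearly many samples. Training without communication needs quadratically many, even if the datasets overlap by 99%. With independent datasets, no seed, and no communication, no sample size suffices on large alphabets. We also give a restricted class of encoders for which independent training loses asymptotically all of the information at sample sizes where simultaneous training succeeds.

## 1 Introduction

Many experiments record two large variables $X$ and $Y$, such as neural activity and behavior, and seek small descriptions $T_X$ and $T_Y$ that capture their dependence. One can build each description separately, for instance with the Information Bottleneck (Tishby et al., 1999). One can also build them together, as in the Symmetric Information Bottleneck (Friedman et al., 2001). Martini and Nemenman (2023) called these approaches *independent* and *simultaneous*, introduced the Generalized Symmetric Information Bottleneck (GSIB), and suggested that simultaneous compression is in general the more data efficient.

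Their evidence, which builds on Shamir et al. (2010), is that the GSIB loss of a fixed pair of encoders has a smaller bound on its estimation bias than two one-sided losses do. Simulations support the principle as well (Abdelaleem et al., 2023). This leaves two gaps. Encoders are learned rather than fixed. Moreover, comparing two particular objectives does not exclude a better independent method.

We address both by fixing one goal, a pair of encoders with nearly minimal GSIB loss, and allowing any algorithm. Independence then needs a careful definition. Two unrestricted learners with identical data can each run the simultaneous method, so no separation is possible in that case. We therefore let their datasets differ in a fraction $\eta$ of the samples, and we measure their coordination by the number $b$ of bits they exchange.

We find the worst-case sample complexity up to constant factors for all alphabet sizes and all $\eta$ and $b$. The code sizes and $\beta>2$ are fixed, and the tolerance is a small constant. When $|X|=|Y|$ and $\eta>0$ is fixed, learners who do not communicate need on the order of $|X||Y|$ samples. This is as many as it takes to estimate the whole joint distribution, whereas simultaneous training needs on the order of $|X|+|Y|$.

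The linear term is of a familiar kind (Seldin and Tishby, 2010). The closest work on the quadratic term concerns *replicability*, where two runs on independent data must return identical outputs (Impagliazzo et al., 2022). That requirement is known to have a quadratic cost in several problems (Bun et al., 2023; Hopkins et al., 2024; see arXiv:2612.46744 for an approach through data processing inequalities). Those bounds do not apply here, because our learners need only return encoders that work well together. The distinction matters: in classification, approximate agreement costs only linearly many samples in the VC dimension (Hopkins et al., 2025).

Our main step is to show that the GSIB loss by itself can force exact agreement on one of exponentially many choices, even with binary codes and unrestricted stochastic encoders. We then determine the cost of such agreement, adapting methods from common randomness generation (Bogdanov and Mossel, 2011; Canonne et al., 2014; Guruswami and Radhakrishnan, 2016).

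## 2 Background: The Symmetric Bottleneck and Independent Training

### 2.1 The Generalized Symmetric Information Bottleneck

A *source* is a distribution $p(x,y)$ on alphabets of sizes $n=|X|\ge2$ and $m=|Y|\ge2$. Put $n_*=\min(n,m)$. Stochastic encoders $f(t_x|x)$ and $g(t_y|y)$ map into codes of sizes $k=|T_X|\ge2$ and $k'=|T_Y|\ge2$. With natural logarithms, the GSIB loss is

$$L_p(f,g)=H(T_X)-\alpha_XH(T_X|X)+H(T_Y)-\alpha_YH(T_Y|Y)-\beta I(T_X;T_Y),\tag{1}$$

where $\alpha_X,\alpha_Y\in[0,1]$. The Markov chain $T_X - X - Y - T_Y$ gives

$$L_p(f,g)\ge I(X;T_X|T_Y)+I(Y;T_Y|T_X)-(\beta-2)I(T_X;T_Y),\tag{2}$$

with equality for deterministic encoders. Constant encoders are therefore optimal when $\beta\le2$, and we assume $\beta>2$ throughout. A pair is *$\varepsilon$-optimal* if its loss is within $\varepsilon$ of the minimum over all pairs.

Constants $c,C>0$, and those hidden in $O$ and $\Theta$, may depend on $k,k',\alpha_X,\alpha_Y,\beta,\varepsilon$, but not on $n,m,N,\eta,b$.

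### 2.2 Simultaneous and Independent Training

The *$X$-learner* receives a list $D$ of $N$ independent pairs drawn from $p$. The *$Y$-learner* receives a list $D'$, obtained by replacing each entry of $D$, independently with probability $\eta$, by a fresh draw. Neither is told which entries were replaced. Both see both coordinates of their samples, so both have full supervision.

In a *protocol*, the learners have a common random seed, private randomness, and unlimited computation. They exchange at most $b$ bits in any number of rounds, with the next speaker determined by the seed and the bits already sent. The $X$-learner then outputs $f$, and the $Y$-learner outputs $g$. The protocol *succeeds* if $(f,g)$ is $\varepsilon$-optimal. Let $N^*$ be the least $N\ge1$ for which some protocol succeeds with probability at least $2/3$ on every source.

Simultaneous training is the case $\eta=0$. Independent training is the case $\eta>0$, $b=0$. The latter includes running a one-sided bottleneck on each dataset, or any other pair of supervised or unsupervised methods.

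## 3 Results

Our main result gives the exchange rate between data and coordination.

**Theorem 1.** *Fix $k,k'\ge2$, $\alpha_X,\alpha_Y\in[0,1]$, and $\beta>2$. There is $\varepsilon_0=\varepsilon_0(k,k',\beta)>0$ such that, for each fixed $\varepsilon\in(0,\varepsilon_0]$ and all $n,m\ge2$, $\eta\in[0,1]$, and integers $b\ge0$,*

$$N^*=\Theta\Big(n+m+\frac{\eta\,n_*^2}{1+b}\Big).\tag{3}$$

*Moreover, every protocol has a source on which*

$$\Pr(\text{success})\le C\,2^b\exp\Big(-\frac{c\,\eta\,n_*^2}{N+n_*}\Big).\tag{4}$$

The common seed is itself a form of coordination, and more data cannot replace it.

**Theorem 2.** *Under the assumptions of Theorem 1, let $\eta=1$ and remove the common seed. For every $N$, every protocol has a source on which it succeeds with probability at most $C2^b/n_*$. Conversely, the upper bound in Eq. (3) holds without a seed if $O(\log(nm))$ additional bits are allowed.*

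The tolerance $\varepsilon_0$ in our proof is very small. When the encoders come from a prescribed class, as they usually do for high-dimensional variables, the failure of independent training can be complete.

**Theorem 3.** *Fix the parameters of Eq. (1), the code sizes, and any $\varepsilon>0$. If each encoder ranges over a class of size at most $2^d$, with $d\ge1$, then $O(d+\eta d^2/(1+b))$ samples suffice to come within $\varepsilon$ of the best pair in the classes with probability $3/4$, whatever the alphabet sizes.*

*There is a class of $2^d$ binary encoders of $2d$-bit vectors, and a random source, such that as $d\to\infty$:*

1. *simultaneous training on $O(d)$ samples finds a pair in the class with $I(T_X;T_Y)\ge1/40$, with probability tending to one;*
2. *all protocols with outputs in the class and $(N+d)(1+b)=o(\eta d^2)$ have $I(T_X;T_Y)\to0$ in probability.*

We begin with the upper bounds. We then bound the probability that two learners agree, and show that a small loss forces them to agree. The longer constructions are in the Appendix.

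### 3.1 Upper Bound on the Sample Size

Let the encoders range over finite classes with $\log|\mathcal F|\le d_1$ and $\log|\mathcal G|\le d_2$, where $d_1,d_2\ge1$. We show that

$$N=O\big(d_1+d_2+\eta d_1^2/(1+b)\big)\tag{5}$$

samples give a pair within $\varepsilon$ of the best in $\mathcal F\times\mathcal G$ with probability at least $3/4$.

**Estimating the loss.** Let $\psi_{f,g}(x,y)$ list the $kk'$ products $f(t_x|x)g(t_y|y)$ and the entropies of $f(\cdot|x)$ and $g(\cdot|y)$. Then $L_p(f,g)=\Gamma(\mathbb E_p\psi_{f,g})$. Here $\Gamma$ is a continuous function on a compact convex set, and neither the function nor the set depends on $n$ or $m$.

Approximate $\Gamma$ within $\varepsilon/10$ by a Lipschitz function, and let $\hat L_D(f,g)$ be its value at the empirical mean of $\psi_{f,g}$. Changing one sample changes $\hat L_D$ by $O(1/N)$. By Hoeffding's inequality and a union bound, if $N\ge C(d_1+d_2)$, then with probability at least $0.95$ both $\hat L_D$ and $\hat L_{D'}$ are within $\varepsilon/5$ of $L_p$ on all of $\mathcal F\times\mathcal G$.

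**Choosing the encoders.** Following the exponential-mechanism approach of Bun et al. (2023), the $X$-learner draws $\hat f$ from

$$P_D(f)\propto e^{-\lambda U_D(f)},\qquad U_D(f)=\min_{g\in\mathcal G}\hat L_D(f,g),\qquad \lambda=5(d_1+3)/\varepsilon .$$

Except with probability $e^{-3}$, we have $U_D(\hat f)\le\min U_D+\varepsilon/5$. If the $Y$-learner identifies $\hat f$ and minimizes $\hat L_{D'}(\hat f,\cdot)$, the excess loss is at most $4\varepsilon/5+\varepsilon/5$. It remains to identify $\hat f$ with error probability at most $0.15$.

**The two distributions are close.** Condition on the set of replaced positions, of size $N'$, and on the unreplaced samples. Then $D$ and $D'$ are independent and identically distributed. Write $\bar U(f)=\mathbb E U_D(f)$ and $\mathcal K=\mathbb E D_{\rm KL}(P_D\|P_{D'})$. The normalizing constants cancel in expectation, so

$$\mathcal K=\lambda\,\mathbb E\big[\bar U(\hat f)-U_D(\hat f)\big].$$

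This identity is due to Aminian et al. (2021); Zhang (2026) uses a related divergence estimate for replicable learning. By bounded differences, each $U_D(f)-\bar U(f)$ is sub-Gaussian with variance proxy $v=O(N'/N^2)$. The mean of such a family at a data-dependent index $\hat f$ is at most $\sqrt{2vI(\hat f;D)}$ in absolute value (Xu and Raginsky, 2017). Convexity gives $I(\hat f;D)\le\mathcal K$, and hence $\mathcal K\le2v\lambda^2$. Removing the conditioning,

$$\mathbb E D_{\rm KL}(P_D\|P_{D'})=O(\eta d_1^2/N).\tag{6}$$

**Identifying $\hat f$.** We use correlated sampling with a hash (Braverman and Rao, 2011; Li and Anantharam, 2021). Fix $P=P_D$ and $Q=P_{D'}$, with divergence $\mathrm{KL}$ and total variation distance $\mathrm{TV}$. The seed gives each $f$ an independent standard exponential variable $e_f$ and an independent uniform $b$-bit hash. The $X$-learner takes $\hat f=\arg\min e_f/P(f)$, which has law $P$, and sends its hash. The $Y$-learner minimizes $e_f/Q(f)$ among encoders with that hash.

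The minimum $t=e_{\hat f}/P(\hat f)$ is standard exponential and independent of $\hat f$. Given $(\hat f,t)$, the other variables $e_f-tP(f)$ are standard exponential. Put $\varrho=P(\hat f)/Q(\hat f)$. Given $\hat f$, the expected number of $f$ with $e_f/Q(f)<e_{\hat f}/Q(\hat f)$ is therefore at most

$$\sum_f(\varrho Q(f)-P(f))_+\le(\varrho-1)_++\mathrm{TV}.$$

Each of these has the transmitted hash with probability $2^{-b}$. Concavity gives $\min\{1,2^{-b}(\varrho-1)_+\}\le(\log\varrho)_+/\log(1+2^b)$. Also $\mathbb E_P(\log\varrho)_+\le \mathrm{KL}+\mathrm{TV}$. With Pinsker's inequality, the error probability is at most

$$\frac{\mathrm{KL}+2\,\mathrm{TV}}{\log(1+2^b)}\le\frac{2(\mathrm{KL}+\sqrt{2\,\mathrm{KL}})}{1+b}.$$

Its mean is below $0.15$ once $\mathbb E\,\mathrm{KL}\le(1+b)/400$. By Eq. (6), this proves Eq. (5), and with it the first claim of Theorem 3.

For unrestricted encoders, round each row of $f$ and $g$ to a fixed finite grid in the simplex. By uniform continuity, a fine enough grid changes the loss by at most $\varepsilon/2$ for every source. Apply Eq. (5) at tolerance $\varepsilon/2$ with $d_1=O(n)$ and $d_2=O(m)$, exchanging the learners if $m<n$. This proves the upper bound in Eq. (3).

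### 3.2 Bound on the Probability of Agreement

From now on, $\theta$ is uniform on $[-\frac12,\frac12]^d$. Call sources $(p_\theta)$ a *coin family* if a sample can be drawn in two stages. First one draws an *instruction*, whose law does not depend on $\theta$. It names a coin $i\in[d]=\{1,\dots,d\}$ and two pairs $(x,y)$, possibly equal. Then a flip $\omega\in\{\pm1\}$ with mean $\theta_i$ selects one of the two pairs.

**Lemma 1.** *Let $0<u<1$ and $\kappa>0$. Let $G_j$ be finitely many measurable sets such that*

$$\Pr(\theta\in G_j\mid\theta_U)\le e^{-\kappa d}\tag{7}$$

*for all $j$, all $U\subset[d]$ with $|U|\le ud$, and all values of the coordinates $\theta_U$. Run a protocol on a coin family, with the $X$-learner outputting at most one index $j$ and the $Y$-learner a list of at most $R$ indices. Then*

$$\Pr(j\text{ is on the list and }\theta\in G_j)\le2^b\sqrt R\,\exp\Big(-\frac{\eta\kappa u\,d^2}{30(N+d)}\Big).$$

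We use two standard hypercontractive inequalities.

- (Nelson, 1973.) If $Z$ and $\bar Z$ are jointly Gaussian standard vectors with cross-covariance $\rho I$, $0<\rho<1$, then $\|\mathbb E[\varphi(\bar Z)|Z]\|_{1+\rho^{-2}}\le\|\varphi\|_2$.
- (O'Donnell, 2014, Chapter 10.) Let $\varphi=\sum_S\varphi_S$ be the orthogonal decomposition of a function of independent bits whose outcomes all have probability at least $1/4$. If $q>2$ and $0\le\tau\le(q-1)^{-1}4^{-(1-2/q)}$, then $\sum_S\tau^{|S|}\|\varphi_S\|_2^2\le\|\varphi\|_{q/(q-1)}^2$.

*Proof.* Fix the protocol's randomness. For each of the at most $2^b$ transcripts, let both learners act, without communicating, as if that transcript had occurred. Success of the original protocol implies success of one of these. It is thus enough to treat $b=0$, and we may assume $\eta>0$.

Condition on the $N$ instructions that generate $D$. Let $x_j(\omega)$ indicate that the $X$-learner outputs $j$ when the $N$ flips are $\omega$, and put $a_j(\theta)=\mathbb E[x_j|\theta]$. With $r=\lceil N/(ud)\rceil$, we first show that

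$$\sum_j\mathbb E\big[a_j(\theta)^2\,\mathbf 1_{G_j}(\theta)\big]\le e^{-\kappa d/(2r+1)}.\tag{8}$$

The set $U$ of coins flipped more than $r$ times has size at most $ud$. Condition on $\theta_U$. For $i\notin U$, write $\theta_i=\Phi(Z_i)-\frac12$, where $Z_i$ is standard Gaussian and $\Phi$ is its distribution function.

A flip of coin $i$ can be simulated from an observation $Z_i+\xi$, with fresh standard Gaussian noise $\xi$. With probability $1/2$ output the sign of the observation, and otherwise output a fair sign. The mean of $r$ such observations is sufficient for $Z_i$, and its standardized version $\bar Z_i$ has correlation $\sqrt{r/(r+1)}$ with $Z_i$. Hence $a_j=\mathbb E[\varphi_j(\bar Z)|Z]$ for some $\varphi_j\ge0$ with $\sum_j\varphi_j\le1$.

Take $q=2+1/r$. Hölder's inequality, Nelson's inequality, and Eq. (7) give, conditionally on $\theta_U$,

$$\mathbb E[a_j^2\mathbf 1_{G_j}]\le\|a_j\|_q^2\,e^{-\kappa d(1-2/q)}\le\mathbb E[\varphi_j]\,e^{-\kappa d/(2r+1)}.$$

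Summing over $j$ proves Eq. (8).

Now fix $\theta$. Let $\tilde\omega$ be $\omega$ with the replaced positions erased. The dataset $D'$ can be generated from $\tilde\omega$ without further access to $\omega$. Let $y_j(\tilde\omega)$ be the conditional probability that $j$ is on the list, so that $\sum_jy_j\le R$.

The second hypercontractive inequality applies with $q=2+\eta/2$ and $\tau=1-\eta$, because $(q-1)^{-1}4^{-(1-2/q)}\ge e^{-\eta}\ge1-\eta$. It gives

$$\|\mathbb E[x_j|\tilde\omega]\|_2^2=\sum_S(1-\eta)^{|S|}\|(x_j)_S\|_2^2\le a_j^{2-2/q}\le a_j^{1+\eta/5}.$$

Apply Cauchy–Schwarz twice, and then Hölder's inequality with $\sum_ja_j\le1$:

$$\sum_j\mathbf 1_{G_j}\mathbb E[x_jy_j]\le\sqrt R\,\Big(\sum_j\mathbf 1_{G_j}a_j^{1+\eta/5}\Big)^{1/2}\le\sqrt R\,\Big(\sum_j\mathbf 1_{G_j}a_j^2\Big)^{\eta/10}.$$

Average over $\theta$ using Jensen's inequality and Eq. (8). Since $2r+1\le3(N+d)/(ud)$, the lemma follows. ∎

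### 3.3 Lower Bound on the Sample Size

We need sources whose good encoders form well-separated clusters, with the competitive clusters determined by $\theta$. We first build a combinatorial problem with this structure, known as an overlap gap (see Gamarnik, 2021).

A *clause* is an ordered $K$-tuple from $[d]$. Given a list of clauses and $A\subset[d]$, let $dF(A)$ be the number of clauses with all entries in $A$. Let $\sigma_A$ equal $+1$ on $A$ and $-1$ elsewhere, and put

$$E_\theta(A)=F(A)+\frac{\langle\theta,\sigma_A\rangle}{50\,d}.$$

The distance between two sets is the size of their symmetric difference.

**Lemma 2.** *There are absolute constants $K\ge2$ and $\delta,u\in(0,1)$ with the following property. For every large even $d$, there are a list of $M\le2^{K+1}d$ clauses, a nonempty family $\mathcal C$ of sets of size $d/2$, and centers $B_j\subset[d]$ at pairwise distances greater than $d/4$. With*

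$$\Psi(\theta)=\max_{A\in\mathcal C}\frac{\langle\theta,\sigma_A\rangle}{d},\qquad G_j=\Big\{\theta:\frac{\langle\theta,\sigma_{B_j}\rangle}{d}\ge\Psi(\theta)-u\Big\},$$

*they satisfy:*

1. $\mathbb E\Psi\ge5u$.
2. *For every $\theta$, if $|A|\le(1+K^{-2})d/2$ and $E_\theta(A)\ge\max_{\mathcal C}E_\theta-\delta$, then $A$ is within $d/100$ of a center $B_j$ with $\theta\in G_j$.*

The next lemma transfers this structure to the GSIB.

**Lemma 3.** *Let $k\le k'$. There is $\varepsilon_0(k,k',\beta)>0$ such that the following exist for every large even $d$: a coin family on alphabets of size $O(d)$, whose members all have the same support; a rule assigning to each $f$ at most one index $j(f)$; and a rule assigning to each $g$ a list of at most $2^{k'}$ indices. The rules do not depend on $\theta$. Whenever $(f,g)$ is $\varepsilon_0$-optimal for $p_\theta$, the index $j(f)$ is defined, it is on the list of $g$, and $\theta\in G_{j(f)}$.*

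Both lemmas are proved in the Appendix. To apply Lemma 1, we check Eq. (7).

The function $\Psi(\theta)-\langle\theta,\sigma_{B_j}\rangle/d$ has mean at least $5u$, and changing one coordinate changes it by at most $2/d$. Its conditional mean given at most $ud$ coordinates is therefore at least $3u$. It is at most $u$ on $G_j$, so McDiarmid's inequality gives Eq. (7) with $\kappa=2u^2$.

The model is symmetric in $X$ and $Y$, so we may assume $k\le k'$. Choose $d=\Theta(n_*)$ so that the sources of Lemma 3 fit in both alphabets, and give unused letters zero mass. Lemmas 1 and 3 bound the success probability, averaged over $\theta$, by the right side of Eq. (4). Some $\theta$ therefore satisfies Eq. (4). Bounded $n_*$ is covered by adjusting $C$.

Success with probability $2/3$ now requires $(N+n_*)(1+b)\ge c\eta n_*^2$. It also requires $N\ge c(n+m)$, by the argument in Section 5.3. Together these give the lower bound in Eq. (3), and Theorem 1 is proved. ∎

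### 3.4 Training Without a Common Seed

We use a consequence of a theorem of Fan (1952), whose relevance to replicability was shown by Chase et al. (2023). If finitely many open sets cover the unit sphere of $\mathbb R^{d'}$, and none contains two antipodal points, then some point lies in at least $d'/2$ of them.

Keep the sources of Section 3.3, with $k\le k'$ and $n_*$ large. We first find an odd continuous map $\vartheta$ from such a sphere to $[-\frac12,\frac12]^d$, with $d'=\lfloor cd\rfloor$ and $\Psi(\vartheta(z))\ge2u$ everywhere.

Let $\mathsf Z$ be a $d\times d'$ standard Gaussian matrix, and put $\vartheta(z)=\Phi(\mathsf Zz)-\frac12$ coordinatewise. For each unit vector $z$, the point $\vartheta(z)$ is uniform on the cube. McDiarmid's inequality gives $\Pr(\Psi(\vartheta(z))<3u)\le e^{-8u^2d}$. With probability tending to one, $\|\mathsf Z\|\le3\sqrt d$, in which case $\Psi\circ\vartheta$ is $3$-Lipschitz. For small $c$, a union bound over a $(u/3)$-net of size at most $(1+6/u)^{d'}$ yields the required map.

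Suppose that a seedless protocol with $\eta=1$ succeeds with probability at least $\pi>0$ on every $p_\theta$. The possible transcripts $\tau$ do not depend on $\theta$, because the sources have a common support. Thus $a_{\tau,j}(\theta)=\Pr(j(f)=j\mid\tau,\theta)$ is continuous in $\theta$.

The event that $\tau$ occurs is a product of conditions on each learner's data and private randomness. The outputs are therefore independent given $\tau$ and $\theta$. By Lemma 3,

$$\pi\le2^{k'}\max_{\tau,j}\,a_{\tau,j}(\theta)\mathbf 1_{G_j}(\theta).$$

It follows that the open sets

$$\big\{z:\ a_{\tau,j}(\vartheta(z))>\pi2^{-k'-1},\ \ \langle\vartheta(z),\sigma_{B_j}\rangle>0\big\}$$

cover the sphere. None contains antipodal points, since $\vartheta$ is odd. Each point lies in at most $2^{b+k'+1}/\pi$ of them, since $\sum_ja_{\tau,j}\le1$. Hence $\pi\le2^{b+k'+2}/d'$, which is the first claim of Theorem 2.

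For the converse we follow Newman (1991). Run the protocol of Section 3.1 at tolerance $\varepsilon/2$, with $N=O((nm)^2)$. The sources have a net of total variation radius $c/N$ and size $\exp(O(nm\log(nm)))$. By Hoeffding's inequality and a union bound, there is a list of $O(nm\log(nm))$ seeds from which a uniform choice succeeds with probability at least $0.7$ on every source in the net.

For small $c$, moving to the nearest such source changes the law of $(D,D')$ by at most $0.01$ in total variation, and every loss by at most $\varepsilon/4$. One learner can therefore pick a seed from the list and send its index in $O(\log(nm))$ bits. ∎

### 3.5 Complete Loss of Information for Parity Encoders

Let $X$ be a uniform vector of $2d$ signs, indexed by $[d]\times\{\pm1\}$. Choose a uniform coin $i$, flip it to get $\omega$, and obtain $Y$ by negating coordinate $(i,-\omega)$ of $X$. This is a coin family. Both learners use the encoders

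$$f_\sigma(x)=\prod_{i=1}^d x_{i,\sigma_i},\qquad\sigma\in\{\pm1\}^d.$$

If $\sigma\ne\sigma'$, then $f_\sigma(X)$ and $f_{\sigma'}(Y)$ are independent uniform signs. If $\sigma=\sigma'$, they are uniform signs with correlation $\varrho=\langle\theta,\sigma\rangle/d$, and their mutual information lies between $\varrho^2/2$ and $\varrho^2$.

The largest correlation is $\|\theta\|_1/d$, which tends to $1/4$ in probability. With $O(d)$ samples, all $2^d$ correlations can be estimated within $0.005$, with probability tending to one. Maximizing the estimate then gives $\varrho\ge0.23$, and hence $I(T_X;T_Y)\ge1/40$.

Now fix $u\in(0,1)$ and put $G_\sigma=\{\theta:|\langle\theta,\sigma\rangle|\ge ud\}$. Information of at least $u^2$ requires the learners to agree on a $\sigma$ with $\theta\in G_\sigma$. Any $ud$ coordinates contribute at most $ud/2$ to the inner product. Hoeffding's inequality thus bounds the left side of Eq. (7) by $2e^{-u^2d/2}$, so Lemma 1 applies for large $d$ with $\kappa=u^2/4$ and $R=1$. Its bound tends to zero when $(N+d)(1+b)=o(\eta d^2)$. This proves Theorem 3. ∎

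## 4 Conclusion

We determined the worst-case sample complexity of the GSIB, at fixed code sizes and small fixed tolerance, across the whole range from simultaneous to independent training. The advantage of simultaneous training holds against every algorithm in this model. Its cause differs from the estimation bias studied by Martini and Nemenman. A source can have exponentially many good but incompatible compressions. Finding one takes linearly many samples, while making two separate runs find the same one takes quadratically many.

This also limits what a split-data check can show. Taking $f$ from one run of a simultaneous method and $g$ from a run on fresh data is a protocol with $b=0$. For $n=m$ and $N=o(n^2)$, some source makes this crossed pair fail with high probability, even if each run succeeds on its own.

Our hard sources are specially constructed, and our protocols take exponential time. We have not determined the dependence on the tolerance or on growing code sizes. It also remains open which natural sources show the quadratic gap.

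## 5 Appendix

### 5.1 Appendix: Proof of Lemma 2

**Constants.** We use Sudakov minoration for random signs (Talagrand, 1993). If $W$ vectors have entries in $[-1,1]$ and pairwise Euclidean distances at least $a$, their maximal inner product with a uniform sign vector has mean at least an absolute constant times $\min(a\sqrt{\log W},a^2)$.

Each $\theta_i$ is a uniform sign times an independent magnitude of mean $1/4$. By Jensen's inequality there is thus an absolute $c_0>0$ such that, for $\delta\le1$,

$$\mathbb E\Psi\ge c_0\sqrt\delta\quad\text{whenever }|\mathcal C|\ge e^{\delta d/4}\text{ and distances in }\mathcal C\text{ exceed }d/4.\tag{9}$$

Choose $\delta\le10^{-3}$ with $c_0\sqrt\delta\ge1000\delta$, and set $u=200\delta$. Choose $0<\rho\le\delta$ with binary entropy $H_2(\rho)\le\delta/8$. Let $J(x)=x\log x-x+1$, and let $x_*\in(2.3,2.5)$ solve $J(x_*)=\log2$. Note that $1/2<J'<1$ on $[2,2.6]$.

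**Random clauses.** Draw the clauses from a uniform Poisson process on $[d]^K$ of total intensity $2^Kd$. Then $dF(A)$ is Poisson with mean $d(2|A|/d)^K$. Call $A$ *admissible* if $|A|\le(1+K^{-2})d/2$.

If the counts in $A$, $A'$, and $A\cap A'$ have means $a$, $a'$, and $a''$, then

$$\mathbb E\,x^{dF(A)+dF(A')}=\exp\big((x-1)(a+a')+(x-1)^2a''\big).$$

For admissible sets at distance at least $\rho d$, we have $a,a'\le d(1+K^{-2})^K$ and $a''\le d(1+K^{-2}-\rho)^K$. For $1\le x\le3$, Markov's inequality gives

$$\Pr(F(A)\ge x)\le e^{-d(J(x)-\xi_K)},\qquad\Pr\big(F(A)\ge x,\ F(A')\ge x\big)\le e^{-d(2J(x)-\xi_K)},\tag{10}$$

where $\xi_K=4[(1+K^{-2})^K-1]+4(1+K^{-2}-\rho)^K$ tends to zero as $K\to\infty$. Fix $K\ge2$ with $\xi_K\le\delta/8$.

Call an admissible set *high* if $F(A)\ge x_*-1/25$. Let $W$ count the sets of size $d/2$ with $F(A)\ge x_*-\delta$. We claim that, for large $d$, the following can hold together:

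(a) $M\le2^{K+1}d$, and every admissible set has $F(A)\le x_*+\delta$.

(b) No two high sets have distance in $[\rho d,d/4]$.

(c) $W\ge e^{\delta d/2}$.

By a Poisson tail bound, Eq. (10), and a union bound, (a) fails with probability at most $2e^{-3\delta d/8}$. There are at most $2^de^{dH_2(1/4)}$ pairs to consider in (b). Since $\log2-2/25-H_2(1/4)>1/20$, (b) fails with probability at most $e^{-d(1/20-\xi_K)}$.

For (c), put $s=\log2-J(x_*-\delta)$, so that $s>\delta/2$. Stirling's formula gives $\mathbb EW=e^{sd-o(d)}$. Splitting pairs at distance $\rho d$ and using Eq. (10),

$$\mathbb EW^2\le e^{dH_2(\rho)}\,\mathbb EW+e^{d(2s+\xi_K)}.$$

The Paley–Zygmund inequality gives $\Pr(W\ge\mathbb EW/2)\ge e^{-\delta d/8-o(d)}$. This exceeds the sum of the failure probabilities of (a) and (b), which proves the claim. Fix such a list of clauses.

**Clusters.** By (b), having distance less than $\rho d$ is an equivalence relation on high sets. Different classes are more than $d/4$ apart, and each class has at most $e^{\delta d/8}$ members. Choose a center $B_j$ in every class. Form $\mathcal C$ by taking one set counted by $W$ from each class that contains one. By (c), $|\mathcal C|\ge e^{\delta d/4}$, so Eq. (9) gives part 1.

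For $A$ as in part 2, comparison with the member of $\mathcal C$ attaining $\Psi$ gives

$$F(A)+\frac{\langle\theta,\sigma_A\rangle}{50d}\ge x_*-2\delta+\frac{\Psi(\theta)}{50}.$$

Both $\langle\theta,\sigma_A\rangle/d$ and $\Psi$ lie in $[-\frac12,\frac12]$, so $A$ is high. It is therefore within $\rho d\le d/100$ of a center $B_j$. By (a), the same inequality gives $\langle\theta,\sigma_A\rangle/d\ge\Psi-150\delta$. Replacing $A$ by $B_j$ lowers the left side by at most $\rho\le\delta$, so $\theta\in G_j$. ∎

### 5.2 Appendix: Proof of Lemma 3

We encode $E_\theta$ as a balanced cut problem, in the spirit of Feige's (2002) reduction from random conjunctions to bisection. We then show that the GSIB loss measures this cut when $Y$ is almost always equal to $X$.

**The graph.** The *active* vertices are two anchors $v_1,v_2$, the variables $i\in[d]$, and one vertex for each clause. Add isolated anchors $v_3,\dots,v_k$ and an isolated *twin* of every active vertex. The resulting set $V$ has $O(d)$ elements. Introduce the following directed edges, adding the weights of repeated edges:

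- For each clause $z$ and each entry $i$ of $z$, edges $(z,i)$ and $(i,v_1)$ of weight $1$.
- For each clause $z$, an edge $(z,v_2)$ of weight $K-1$.
- For each variable $i$, an edge $(i,v_1)$ of weight $(1+\theta_i)/50$ and an edge $(i,v_2)$ of weight $(1-\theta_i)/50$.

The total weight is $\Lambda=(3K-1)M+d/25=O(d)$. Let $\gamma_\theta$ be the normalized edge distribution. Its first marginal $\gamma^{(1)}$ does not depend on $\theta$. For a labeling $\chi:V\to[k]$, let $\mathrm{cut}(\chi)$ be the $\gamma_\theta$-probability that the endpoints have different labels.

Suppose $\chi(v_1)\ne\chi(v_2)$, and put $A_\chi=\{i:\chi(i)=\chi(v_1)\}$. Merging all labels other than $\chi(v_1)$ cannot increase the cut. A clause with $q$ entries in $A_\chi$ then contributes weight at least

$$(K-q)+\min(q,\,2K-1-q)=K-\mathbf 1\{q=K\}.$$

Consequently,

$$\Lambda\,\mathrm{cut}(\chi)\ge KM+d/50-dE_\theta(A_\chi).\tag{11}$$

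For $A\in\mathcal C$, define $\chi_A$ as follows. Give label $1$ to $v_1$, the variables in $A$, and the clauses contained in $A$. Give label $2$ to the other active vertices. Give each twin the opposite label in $\{1,2\}$, and give $v_t$ label $t$ for $t\ge3$. This labeling attains equality in Eq. (11). Put $\mathrm{cut}_*=\min_{A\in\mathcal C}\mathrm{cut}(\chi_A)$.

**The source.** Let $\mu_0$ give mass $3/(4k)$ to each of $v_1,v_2$, mass $1/k$ to each other anchor, and mass $1/(2kd)$ to each variable. Let $\nu$ be the average of the two marginals of $\gamma_0$, and let $\nu'$ be its copy on the twins. Both marginals of every $\gamma_\theta$ are at most $3\nu$. With $\zeta=1/(12kK^2)$, define the probability distribution

$$\mu=\mu_0+\zeta(\nu+\nu'-\mathbf 1_{v_1}-\mathbf 1_{v_2}).$$

Then $\mu\ge\zeta\nu$, and $\mu$ differs from $\mu_0$ by at most $2\zeta$ on every set. Because of the twins, every label of every $\chi_A$ has $\mu$-mass exactly $1/k$.

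For $0<w\le\zeta/6$, set

$$p_\theta(x,y)=\big(\mu(x)-w\gamma^{(1)}(x)\big)\mathbf 1\{x=y\}+w\gamma_\theta(x,y).$$

This is a coin family with a common support. The law of $X$ is $\mu$, the law of $Y$ is at least $\mu/2$, and $\Pr(X\ne Y)=w$. Each marginal of $\gamma_\theta$ is at most $6/\zeta$ times the corresponding marginal of $p_\theta$.

Write $T=T_X$, $S=T_Y$, $\ell=\log(1/w)$, and $\Delta=L_{p_\theta}+(\beta-2)\log k$. In the rest of this subsection, $O$ and $o$ refer to $w\to0$. They are uniform in $d$, $\theta$, $\alpha_X$, $\alpha_Y$, and the encoders.

**Upper bound on the optimal loss.** For $f=g=\chi_A$, Eq. (2) gives $\Delta=(\beta-1)H(T|S)+H(S|T)$. Since $\Pr(T\ne S)=w\,\mathrm{cut}(\chi_A)$, Fano's inequality bounds each entropy by $w\ell\,\mathrm{cut}(\chi_A)+O(w)$. Every $w$-optimal pair therefore has

$$\Delta\le\beta w\ell\,(\mathrm{cut}_*+o(1)).\tag{12}$$

**Rounding.** Fix any $w$-optimal pair. By Eq. (2),

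$$\Delta\ge I(X;T|S)+I(Y;S|T)+(\beta-2)\big[H(T|S)+\log k-H(T)\big].\tag{13}$$

Thus $H(T|S)$ and $\log k-H(T)$ are $O(w\ell)$. Let $\phi(s)$ be a most likely value of $T$ given $S=s$. Let $\chi(x)$ maximize $f(\cdot|x)$, with ties broken by a fixed rule. Since $\chi(X)$ is a best predictor of $T$ from $(X,S)$,

$$\Pr(T\ne\chi(X))\le\Pr(T\ne\phi(S))\le H(T|S).$$

The last step uses $1-\max_t P(t)\le-\log\max_tP(t)\le H(P)$. It follows that

$$T=\phi(S)=\chi(X)=\chi(Y)\quad\text{except with probability }O(w\ell).\tag{14}$$

By Pinsker's inequality and Eq. (14), each label of $\chi$ has $\mu$-mass $1/k+o(1)$. For small $w$, its $\mu_0$-mass is thus at most $1/k+3\zeta$. This forces

$$\chi(v_1)\ne\chi(v_2),\qquad|A_\chi|\le(1+K^{-2})d/2.\tag{15}$$

**Lower bound on the loss.** Let $P$ be the law of $(X,T,S)$, and let $Q(x,t,s)=P(x,s)P(t|s)$. Then $I(X;T|S)=D_{\rm KL}(P\|Q)$. Write $P_S$ and $P_T$ for the laws of the codes, and consider the event

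$$\mathcal B=\{T\ne\phi(S),\ \chi(X)\ne\phi(S),\ P_S(S)\ge1/\ell\}.$$

Under $Q$, the variables $X$ and $T$ are independent given $S$. Hence

$$Q(\mathcal B)\le\ell\,\Pr(T\ne\phi(S))\,\Pr(\chi(X)\ne\phi(S))=O(w^2\ell^3).$$

To bound $P(\mathcal B)$, consider the four events

$$T\ne\chi(X),\qquad P_T(T)<1/\ell,\qquad\phi(S)\ne\chi(Y),\qquad P_S(S)<1/\ell.$$

Each has probability $o(1)$ and involves only one endpoint and its code. By the comparison of marginals above, each still has probability $o(1)$ when $(X,Y)$ is drawn from $\gamma_\theta$. Outside these events, $\chi(X)\ne\chi(Y)$ implies $\mathcal B$. Hence $P(\mathcal B)\ge w(\mathrm{cut}(\chi)-o(1))$.

The variational formula for relative entropy gives $D_{\rm KL}(P\|Q)\ge\lambda P(\mathcal B)-e^\lambda Q(\mathcal B)$. Taking $e^\lambda=1/(w\ell^3)$, we obtain

$$I(X;T|S)\ge w\ell\,(\mathrm{cut}(\chi)-o(1)).$$

The same argument bounds $I(Y;S|T)$, using the event $\{\phi(S)\ne T,\ \chi(Y)\ne T,\ P_T(T)\ge1/\ell\}$. Also $H(T|S)\ge I(X;T|S)$. Equation (13) therefore gives $\Delta\ge\beta w\ell(\mathrm{cut}(\chi)-o(1))$.

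Comparison with Eq. (12) shows that $\mathrm{cut}(\chi)\le\mathrm{cut}_*+o(1)$. Since $\Lambda/d$ is bounded, Eq. (11) gives $E_\theta(A_\chi)\ge\max_{\mathcal C}E_\theta-\delta$ for small $w$. By Eq. (15) and Lemma 2, $A_\chi$ is within $d/100$ of a center $B_j$ with $\theta\in G_j$.

**Decoding.** Every set is within $d/8$ of at most one center. The set $A_\chi$ depends only on $f$. Let $j(f)$ be the index of the center within $d/8$ of it, if there is one.

For each $R\subset[k']$, put $A_R=\{i:g(R|i)>1/2\}$. The list of $g$ consists of the indices of the centers within $d/8$ of some $A_R$. It has at most $2^{k'}$ entries.

For our pair, take $R=\phi^{-1}(\chi(v_1))$. At each variable $i$ where $A_R$ and $A_\chi$ differ, $\Pr(\phi(S)\ne\chi(Y)\mid Y=i)\ge1/2$. Also $\Pr(Y=i)\ge1/(4kd)$. By Eq. (14), the two sets have distance $O(w\ell)d$, which is below $d/10$ for small $w$. Thus $j(f)$ is on the list of $g$.

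All the smallness conditions on $w$ depend only on $k,k',\beta$. Fix such a $w$ and take $\varepsilon_0\le w$. ∎

### 5.3 Appendix: The Linear Term

We show that $N^*\ge cm$ when $\varepsilon_0\le(\beta-2)/8$, which we may assume. The bound $N^*\ge cn$ is symmetric.

Put $m'=\lfloor m/2\rfloor$ and draw $\sigma\in\{\pm1\}^{m'}$ uniformly. Let $Y=(i,s)$ be uniform on $[m']\times\{\pm1\}$, and let $X=s\sigma_i$. The choice $T_X=T_Y=X$ has loss $-(\beta-2)\log2$. By Eq. (2) and data processing, an $\varepsilon_0$-optimal pair has $H(X|T_Y)\le1/8$. Some map $\phi:[k']\to\{\pm1\}$ then satisfies $\Pr(\phi(T_Y)\ne X)\le1/8$.

Suppose $N\le m'/4$. Condition on both datasets and on the protocol's randomness, which fixes $g$. At least $m'/2$ of the signs $\sigma_i$ remain independent and uniform. For fixed $\phi$, the error at each such $i$ lies in $[0,1]$, depends only on $\sigma_i$, and has mean $1/2$.

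Hoeffding's inequality and a union bound over $\phi$ bound the success probability by $2^{k'}e^{-m'/32}$. This is below $2/3$ for large $m$. Bounded $m$ is covered by $N^*\ge1$. ∎
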